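# Flat Minima without Noise: The Self-Oscillation of the Twofold Exponential Moving Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaMomentum is the variant of Adam whose second moment averages the squared momentum instead of the squared gradient. It was proposed as an optimizer that trains fast and prefers flat minima. We prove that the substitution creates such a preference with no gradient noise and in the limit of vanishing step size. The behavior is governed by $b=(1-\beta_2)/(1-\beta_1)$. For $4/3<b<2$, the AdaMomentum flow started near a manifold of minimizers breaks into an oscillation whose amplitude vanishes exponentially but whose speed does not. The oscillation carries the parameters to a locally flattest minimizer, while the loss decays at an explicit rate that does not depend on curvature. With one shared second moment, the minimized sharpness is the product of the nonzero Hessian eigenvalues, in any rank and under generic spectral conditions. With coordinatewise second moments and a rank-one Hessian, it is the $\ell_\infty$ sharpness. From the same initial states Adam stays near its starting point, and so does AdaMomentum when $b<4/3$.

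## 1 Introduction

The standard explanations of why an optimizer prefers flat minimizers are of two kinds. The first uses gradient noise. Label noise makes SGD reduce the Hessian trace or a related quantity (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), and momentum can speed this up (Cowsik et al., 2022). Isotropic noise gives a log-determinant drift, accompanied by Brownian motion along the minimizers (Li et al., 2022). Adam with label noise and step size $\alpha$ reduces $\operatorname{tr}(\operatorname{Diag}(\nabla^2f)^{1/2})$ over order $\alpha^{-2}$ steps (Li et al., 2025; Zhang et al., 2026).

The second kind uses the oscillation caused by a finite step. Normalized gradient descent reduces the top Hessian eigenvalue, again over order $\alpha^{-2}$ steps (Arora et al., 2022). Cohen et al. (2025) and Regis and Chewi (2026) model the corresponding effect for adaptive methods. In both kinds of explanation, persistent fluctuations produce the drift and keep the loss above its minimum. Neither mechanism is present in the noise-free differential equation of the optimizer.

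Wang et al. (2021) proposed AdaMomentum as a way to obtain fast training and flat minima together. Their argument for flatness compares escape times in a Lévy-driven model, under an assumption relating the noise to the momentum. It does not identify which minimizer the algorithm selects. This leaves a basic question:

*Can squaring the momentum, by itself, drive an optimizer to a flattest minimizer while its loss converges to zero exponentially?*

In this work we show that it can, and we locate the threshold at which it starts to do so. Above the threshold, the AdaMomentum flow follows the gradient flow of an explicit sharpness (Theorem 1). Adam's flow stays near its starting point, as does AdaMomentum's below the threshold (Theorem 2). For a shared second moment we also find a free energy, which removes a smallness condition from Theorem 1 (Theorem 3). The discrete algorithm reaches the flat minimizer in $O(\alpha^{-1})$ steps (Corollary 1).

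The proofs use the classical method of averaging (Sanders et al., 2007). Rubin and Ungar (1957), Takens (1980) and Bornemann (1998) showed that fast oscillation across a manifold exerts a force along it, and our resonance condition comes from that literature. There the weight of each mode is set by the initial data. A log-determinant potential arises instead under thermal equilibrium (Fixman, 1974). De Luca and Silverstein (2022) use a phase-space volume argument to motivate energy-conserving optimizers. The new point here is that the twofold average sustains the speed of the oscillation while the energy decays, and equalizes the modes without any randomness.

**Notation.** The loss is $f=\frac12\|r\|^2$, where $r:\mathbb R^d\to\mathbb R^n$ is smooth and $n<d$. We write $J=Dr$ and $\Gamma=r^{-1}(0)$, so that $\nabla^2f=J^\top J$ on $\Gamma$. The derivative of $J$ in the direction $u$ is $DJ[u]$. For a positive definite $\Pi$, let $\langle x,y\rangle_\Pi=x^\top\Pi y$. Positive constants $c,C$ may change between lines.

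## 2 Algorithm

**Preliminaries.** Without bias correction, both optimizers iterate
$$
m\leftarrow\beta_1m+(1-\beta_1)\nabla f(\theta),\qquad v\left.\right.\leftarrow\beta_2v+(1-\beta_2)\psi^2+\epsilon,\qquad \theta\leftarrow\theta-\alpha\, m/\sqrt v. \tag{1}
$$
Adam (Kingma and Ba, 2015) takes $\psi=\nabla f(\theta)$, and AdaMomentum takes $\psi=m$. In the *coordinatewise* version, all operations are entrywise. In the *shared* version, $v$ is a scalar and $\psi^2$ means $\|\psi\|^2$, as in AdaGrad-Norm.

**The flow.** Fix
$$
\ell=\frac{\alpha}{1-\beta_1},\qquad b=\frac{1-\beta_2}{1-\beta_1},
$$
and let $\alpha\to0$ with $\epsilon=o(\alpha)$. We call $\ell$ the *momentum length*. If one iteration takes time $1-\beta_1$, then (1) converges on bounded time intervals to
$$
\dot\theta=-\ell\,m/\sqrt v,\qquad \dot m=\nabla f(\theta)-m,\qquad \dot v=b(\psi^2-v). \tag{2}
$$
For Adam this is the usual limit (Belotto da Silva and Gazeau, 2020; Barakat and Bianchi, 2021).

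**Motivation.** For AdaMomentum, the normalized velocity $u=m/\sqrt v$ satisfies
$$
\dot u=\frac{\nabla f(\theta)}{\sqrt v}-\Big(1-\frac b2\Big)u-\frac b2u^2\,u .
$$
This is an oscillator with mass $\sqrt v$ and the cubic friction of a Rayleigh oscillator. Near a minimizer the mass shrinks, so the frequency rises. When $b>4/3$ this effect outweighs the linear friction, and the speed grows until the cubic term stops it. The force along $\Gamma$ then decays at the same rate as the mass, so the acceleration toward flatter points persists. Adam's mass follows the gradient, which is much larger than the momentum during fast oscillation, so its motion dies out. The next section makes this picture rigorous.

## 3 Why Does AdaMomentum Find Flatter Minima than Adam?

### 3.1 AdaMomentum Descends the Sharpness

**Definition 1 (Regular point and sharpness).**

- In the shared version, $\theta$ is *regular* if $JJ^\top$ has $n$ distinct positive eigenvalues $\lambda_k$. Set $R=\sqrt{\lambda_1\cdots\lambda_n}$ and $\Pi^*=I$.
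- In the coordinatewise version, $\theta$ is *regular* if $n=1$ and every $\partial_ir$ is nonzero. Set $R=\|\nabla r\|_1$ and $\Pi^*=\operatorname{diag}(|\partial_ir|)/R$.

In both versions, $F$ is the gradient of $\log R|_\Gamma$ in the metric $\Pi^*$.

In the shared version, $1/R$ measures the volume of the basin: the slice of $\{f\le a\}$ normal to $\Gamma$ has volume asymptotic to $c_na^{n/2}/R$ as $a\to0$. In the coordinatewise version, $R^2=\max_{\|x\|_\infty\le1}x^\top\nabla^2f\,x$ on $\Gamma$.

**Definition 2 (Nonresonance).** A regular point is *nonresonant* if $\sqrt{\lambda_i}\ne\sqrt{\lambda_j}+\sqrt{\lambda_k}$ for all $i,j,k$. This is automatic when $n=1$.

We start at rest near a minimizer, which may be arbitrarily sharp.

**Assumption 1.** The point $\theta^\circ\in\Gamma$ is regular. The unit vector $z$ is not orthogonal to any eigenvector of $\nabla^2f(\theta^\circ)$ with nonzero eigenvalue. The initial state is $\theta(0)=\theta^\circ+\delta z$, $m(0)=0$, and $v(0)=v_0$ in every entry, where $\delta>0$ and
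$$
0<\sqrt{v_0}\le c_0\ell,\qquad \delta^2\le c_0\ell\sqrt{v_0}.
$$

Almost every direction $z$ qualifies, and $\delta$ may be arbitrarily small. In this section, $c_0,c,C$ do not depend on $\ell,v_0,\delta$. Put
$$
\kappa=\frac{4(3b-4)}{b(4n+2-b)},\qquad \gamma=\frac{b+8n}{12n+2}.
$$

**Theorem 1.** *Let $4/3<b<2$, and let $\bar\theta(\tau)\in\Gamma$ solve*
$$
d\bar\theta/d\tau=-\kappa F(\bar\theta),\qquad \bar\theta(0)=\theta^\circ .
$$
*Suppose that $\bar\theta$ is regular on $[0,T]$. We allow $T=\infty$ if $\bar\theta$ converges to a regular point $\theta^*$ at which $R|_\Gamma$ has a nondegenerate local minimum. Then there are $c_0,c,C>0$ such that, under Assumption 1 and for $\ell\le c_0$, the AdaMomentum flow has the following properties.*

*(i) For some $t_0\le C\log(\ell\sqrt{v_0}/\delta^2)$ and all $0\le t\le t_0+T/\ell^2$,*
$$
\big\|\theta(t)-\bar\theta\big(\ell^2(t-t_0)_+\big)\big\|\le C\ell .
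$$

*(ii) On the same interval, $f(\theta(t))\le\min\{f(\theta(0)),\,C\ell\sqrt{v_0}\,e^{-ct}\}$.*

*(iii) If $T=\infty$ and $\theta^*$ is nonresonant, then*
$$
\theta(t)\to\theta^*,\qquad \limsup_{t\to\infty}t^{-1}\log f(\theta(t))=-\gamma .
$$

Thus the parameters cover a fixed distance although the loss never exceeds its initial value $O(\delta^2)$. Nonresonance is needed only at the endpoint, and only for exact convergence. Repeated eigenvalues generically occur in codimension two. When they do, almost every orbit $\bar\theta$ avoids them.

### 3.2 Adam Stays Where It Starts

**Theorem 2.** *Consider the Adam flow with $0<b<2$, or the AdaMomentum flow with $0<b<4/3$. There are $c_0,C>0$ such that, under Assumption 1 and for $\ell\le c_0$, the parameters converge to a point of $\Gamma$, and*
$$
\int_0^\infty\|\dot\theta\|\,dt\le C\Big(\ell\delta+\frac{\ell\delta^2}{\sqrt{v_0}}\Big)^{1/2}.
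$$

The bound tends to zero with $\delta$, whereas the limit in Theorem 1(iii) does not depend on $\delta$. So the threshold $4/3$ is sharp. The range $b<2$ is the limiting form of Adam's standard condition $\beta_1^2<\beta_2$, and the window of Theorem 1 corresponds to $\beta_1^2<\beta_2<\beta_1^{4/3}$. Both proofs are in Appendix B.

## 4 Convergence Analysis

### 4.1 Convergence at Every Momentum Length

For the shared version, $\ell$ need not be small if there are no resonances.

**Theorem 3.** *Consider the shared AdaMomentum flow with $4/3<b<4$ and any $\ell>0$. Suppose that the component of $\Gamma$ containing $\theta^\circ$ consists of regular nonresonant points, and that $R$ has compact sublevel sets on it. There is $c_0>0$, depending on $\ell$, such that under Assumption 1 the trajectory is bounded and every limit point of $\theta(t)$ is a critical point of $R|_\Gamma$. Moreover, $\limsup t^{-1}\log f(\theta(t))=-\gamma$.*

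The proof, in Appendix C, constructs a free energy that penalizes both sharpness and unequal sharing of energy among the modes.

### 4.2 Convergence of the Discrete Algorithm

**Corollary 1.** *Fix $b$, $\ell$ and an initial state covered by Theorems 1(iii) and 2, and let $\epsilon=o(\alpha)$. For each $\zeta>0$ there is $C_\zeta$ such that the following holds for all sufficiently small $\alpha$. After $\lceil C_\zeta/\alpha\rceil$ iterations of (1), AdaMomentum is within $\zeta$ of $\theta^*$. During those iterations, Adam's displacement exceeds the bound of Theorem 2 by at most $\zeta$.*

## 5 Example: Deep Linear Networks

Let $r(\theta)=\theta_1\cdots\theta_d-1$, and take the branch of $\Gamma$ in the positive orthant. There $\partial_ir=1/\theta_i$, so every point is regular and nonresonant. The coordinatewise version has $R=\sum_i\theta_i^{-1}$, and the shared version has $R^2=\sum_i\theta_i^{-2}$.

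In logarithmic coordinates the branch is a hyperplane, on which both sums are coercive with positive definite Hessian. Their only critical point is $(1,\dots,1)$. Theorem 1(iii) therefore applies from every $\theta^\circ$ on the branch. AdaMomentum lowers the top Hessian eigenvalue from the arbitrarily large value $\sum_i(\theta_i^\circ)^{-2}$ to its global minimum $d$. As $\delta\to0$, Adam leaves it unchanged.

For diagonal networks, $r_k=\prod_j\theta_{kj}-a_k$ with $a_k>0$, the coordinatewise flow splits into independent problems of this type. This gives the same separation in every rank.

## 6 Conclusion

Squaring the momentum gives an optimizer a preference for flat minima that is already present in its noise-free differential equation, and that is compatible with exponential convergence of the loss.

The results have four limits:

1. They concern flatness near a manifold of minimizers, rather than test error or arbitrary initialization.
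2. For the coordinatewise version, nonseparable problems of higher rank remain open.
3. Corollary 1 sends $\alpha$ to zero last. A fixed step size or a fixed positive $\epsilon$ eventually takes the algorithm out of this regime.
4. The default values $(\beta_1,\beta_2)=(0.9,0.999)$ give $b=0.01$, so this mechanism does not explain experiments run at those values.

## Appendix A. Technical Details

### A.1 Preliminaries

Put $s=\sqrt v$ and $u=m/s$.

- In the shared version, set $\sigma=s$, $\Pi=I$ and $U=\|u\|^2I$.
- In the coordinatewise version, set $\sigma=\sum_is_i$, $p_i=s_i/\sigma$, $\Pi=\operatorname{diag}(p_i)$ and $U=\operatorname{diag}(u_i^2)$.

Thus $m=\sigma\Pi u$. Let $G$ be the diagonal matrix with entries $\dot s/s$, and let $\rho=\dot\sigma/\sigma$. For both optimizers,
$$
\dot\Pi=(G-\rho I)\Pi,\qquad \dot u=\sigma^{-1}\Pi^{-1}\nabla f-(I+G)u,\qquad G\succeq-\tfrac b2I,\qquad\rho\ge-\tfrac b2 .
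$$
For AdaMomentum, $G=\frac b2(U-I)$ and $\rho=\frac b2(\|u\|_\Pi^2-1)$. Define
$$
E=f+\tfrac\ell2\sigma\|u\|_\Pi^2,\qquad h=\frac E{\ell\sigma},\qquad \eta=\sqrt{\sigma/\ell},\qquad \mu=\tfrac{3b}4-1 .
$$
Write $\eta_0=\eta(0)$. Assumption 1 gives $\eta_0^2\le Cc_0$, $\delta\le c_0\ell$, and $h(0)\asymp\delta^2/(\ell\sqrt{v_0})\le c_0$. Since $v\ge v_0e^{-bt}$, a solution continues as long as it is bounded.

**Lemma 1.** *For both optimizers, $\dot E\le-(1-\frac b4)\ell\sigma\|u\|_\Pi^2$. For AdaMomentum,*
$$
\dot h=-\rho h-(1-\tfrac b4)\|u\|_\Pi^2-\tfrac b4\langle u,Uu\rangle_\Pi, \tag{3}
$$
*and $\eta(t)\le C\eta_0e^{-ct}$ on any initial interval on which $h\le C$.*

*Proof.* Differentiation gives $\dot E=-\ell\sigma\langle u,(I+G/2)u\rangle_\Pi$. This proves the first two claims; for Adam it is the standard energy estimate. Put $a=\|u\|_\Pi^2$. By Jensen's inequality $\langle u,Uu\rangle_\Pi\ge a^2$, so
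$$
\frac d{dt}\big[\sigma(h+\tfrac12)\big]\le-\sigma\big[a+\tfrac b4(a-1)^2\big]\le-c\sigma .
$$
When $h$ is bounded, this gives exponential decay. ∎

### A.2 Normal modes

From now on $\theta$ lies in a compact set $\mathcal N$ of regular points, and $\Pi\succeq cI$. Let $K=J\Pi^{-1}J^\top$ have eigenvalues $\omega_k^2$, with $\omega_k>0$, and unit eigenvectors $o_k$. In both versions $o_k$ depends only on $\theta$, and we choose its sign continuously along the trajectory. Put
$$
\nu_k=J^\top o_k,\qquad e_k=\Pi^{-1}\nu_k/\omega_k,\qquad B=\Pi^{-1}J^\top K^{-1},\qquad Q=I-BJ .
$$
The $e_k$ are $\Pi$-orthonormal, and $Q$ is the $\Pi$-orthogonal projection onto $\ker J$. Gradients in $\theta$ are taken with $\Pi$ fixed. Symmetry of second derivatives gives
$$
\nabla\omega_k=DJ[e_k]^\top o_k . \tag{4}
$$
At $\Pi=\Pi^*$ we have $\sum_k\nabla\log\omega_k=\nabla\log R$ and $F=Q\Pi^{-1}\nabla\log R$. The last formula extends $F$ off $\Gamma$.

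Define
$$
x_k=\frac{o_k^\top r}{\sqrt{\ell\sigma}},\quad y_k=\langle e_k,u\rangle_\Pi,\quad V=Qu,\quad q=\|V\|_\Pi^2,\quad W_k=\frac{x_k^2+y_k^2}2,\quad W=\sum_kW_k .
$$
Then $u=V+\sum_ky_ke_k$ and $h=W+q/2$. With $g_k=\langle e_k,(G-\rho I)e_k\rangle_\Pi$, direct differentiation gives the exact equations
$$
\begin{aligned}
\dot x_k&=-\omega_ky_k/\eta-\tfrac\rho2x_k+\ell X_k,\\
\dot y_k&=\omega_kx_k/\eta-\langle e_k,(I+G)u\rangle_\Pi+\tfrac12g_ky_k+\ell Y_k,\\
\tfrac d{dt}\log\omega_k&=-\tfrac12g_k-\ell\,u\cdot\nabla\log\omega_k,\\
\dot V&=-V-QGV+\ell\,Q\Pi^{-1}DJ[u]^\top K^{-1}Ju+\ell\,B\,DJ[u]V,
\end{aligned}\tag{5}
$$
where
$$
X_k=-\sum_{l\ne k}(o_l^\top Do_k[u])\,x_l,\qquad Y_k=-\frac{u^\top D\nu_k[u]}{\omega_k}+(u\cdot\nabla\log\omega_k)\,y_k .
$$
The last line of (5) follows from $\dot Q=-Q\,\frac d{dt}(\Pi^{-1}J^\top)K^{-1}J-B\dot JQ$ and $\dot J=-\ell DJ[u]$.

**Lemma 2.** *For both optimizers,*
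$$
\|V(t)\|\le C\ell\int_0^te^{-(1-b/2)(t-t')}h(t')\,dt' .
$$

*Proof.* Let $Q_0$ be the Euclidean projection onto $\ker J$. Since $Q_0\nabla f=0$, we have $\frac d{dt}(Q_0m)=-Q_0m+O(\ell\sigma h)$. Also $Q_0m=\sigma Q_0\Pi V$ and $V^\top Q_0\Pi V=q$, so $\|Q_0m\|\ge c\sigma\|V\|$. Integrate from $m(0)=0$, and use $\sigma(t')\le e^{b(t-t')/2}\sigma(t)$. ∎

### A.3 Averaging

Consider AdaMomentum on an interval $[0,t_*)$ on which
$$
\theta\in\mathcal N,\qquad\Pi\succeq cI,\qquad0<h\le C,\qquad W_k\ge ch\ \text{ for all }k. \tag{H}
$$
Write $x_k+\mathrm iy_k=\sqrt{2W_k}\,e^{\mathrm i\phi_k}$. Let $\Xi$ collect $\theta$, $\Pi$, $\sqrt h$, $V/\sqrt h$ and the numbers $\sqrt{W_k/h}$.

For functions of time, write $Z\simeq Z'$ if
$$
\Big|\int_{t_1}^{t_2}(Z-Z')\,dt\Big|\le C\eta_0e^{-ct_1}\qquad\text{whenever }0\le t_1\le t_2<t_* .
$$
If $\dot Z\simeq Z'$, then $Z(t)+\int_t^{t_*}(\dot Z-Z')$ has derivative exactly $Z'$ and differs from $Z$ by $O(\eta_0e^{-ct})$. We call it the *corrected* variable.

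**Lemma 3.** *Assume (H). Let $a$ be smooth, and let $j\in\mathbb Z^n$ satisfy $|j\cdot\omega|\ge c$. Then $a(\Xi)e^{\mathrm ij\cdot\phi}\simeq0$.*

*Proof.* Apart from the rotation, the derivatives of $x,y,V$ in (5) are $O(\sqrt h)$. Hence $\dot\Xi=O(1)$, $\dot\eta=O(\eta)$ and $\dot\phi_k=\omega_k/\eta+O(1)$. It follows that
$$
a\,e^{\mathrm ij\cdot\phi}=\frac d{dt}\Big[\frac{\eta\,a}{\mathrm i\,j\cdot\omega}e^{\mathrm ij\cdot\phi}\Big]+O(\eta).
$$
Integrate and apply Lemma 1. ∎

Regularity lets us remove every harmonic that is a nonzero multiple of $\phi_k$, or of $\phi_k\pm\phi_l$ with $k\ne l$. At nonresonant points we can also remove $\pm\phi_i\pm\phi_j\pm\phi_k$. A bar over a function of the phases denotes its phase average. In particular,
$$
\overline{x_k^2}=\overline{y_k^2}=W_k,\qquad\overline{y_k^4}=\tfrac32W_k^2,\qquad\overline{x_k^2y_k^2}=\tfrac12W_k^2 .
$$

### A.4 The averaged equations

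We define *channel energies* $w_j$. In the shared version, $w_k=W_k$. In the coordinatewise version there is only one mode. We drop its index, write $e_{(i)}$ for the entries of $e$, and put
$$
w_i=We_{(i)}^2=\frac{W(\partial_ir)^2}{p_i^2\omega^2}.
$$
Then
$$
W=\sum_ip_iw_i,\qquad \frac{p_i}{p_j}=\frac{|\partial_ir|}{|\partial_jr|}\sqrt{\frac{w_j}{w_i}} . \tag{6}
$$
In both versions, set
$$
w^*=\frac{6b-8}{b(6n+1)},\qquad\Delta=\max_j|w_j-w^*| .
$$
Note that $\gamma=\frac b2(1-nw^*)<1$ and $\kappa=w^*/(1-\gamma)$.

**Lemma 4.** *Assume (H) and $4/3<b<4$. Then $u\simeq V$, $\rho\simeq\frac b2(q+W-1)$, and*
$$
\frac d{dt}\log w_j\simeq\mu-A_0\sum_l\pi_lw_l-A_1w_j+O(q)+\ell\,\mathcal G_j, \tag{7}
$$
$$
\dot V\simeq-(1-\gamma)V+\ell w^*F(\theta)+O\big((\ell+\|V\|)(\Delta+q)\big). \tag{8}
$$
*Here $\pi$ is a probability vector that may vary in time. The pair $(A_0,A_1)$ is $(3bn/4,\,b/8)$ in the shared version and $(-b/8,\,b)$ in the coordinatewise version, so $(A_0+A_1)w^*=\mu$. The term $\mathcal G_j$ is a linear form in $u$, plus a cubic form in $(x,y,V)$ divided by some $W_k$. Its coefficients are smooth in $(\theta,\Pi)$. In particular $\mathcal G_j=O(\sqrt h)$.*

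*Proof.* The first two relations follow directly from Lemma 3. In (7), we collect all terms of (5) that carry the factor $\ell$ into $\ell\mathcal G_j$, and leave them unaveraged.

*Shared version.* The other terms of $\dot W_k$ are $-\frac\rho2x_k^2-(1+\rho)y_k^2$, where $\rho=\frac b2(q+\|y\|^2-1)$. Their harmonics are removable by regularity, and
$$
\overline{\rho x_k^2}=\tfrac b2W_k\big(q+W-1-\tfrac12W_k\big),\qquad\overline{\rho y_k^2}=\tfrac b2W_k\big(q+W-1+\tfrac12W_k\big).
$$
Therefore
$$
\frac d{dt}\log W_k\simeq\mu-\frac{3b}4(q+W)-\frac b8W_k+\ell\,\frac{x_kX_k+y_kY_k}{W_k}, \tag{9}
$$
which is (7) with $\pi_l=1/n$.

*Coordinatewise version.* The other terms of $\frac d{dt}\log w_i$ come from $\dot W/W+g-2(G_{ii}-\rho)$. Terms odd in $V$ are odd in $(x,y)$ and average to zero. The remaining terms containing $V$ are $O(q)$. So we may compute at $V=0$.

With $\chi=\sum_ip_ie_{(i)}^4$, the contribution to $\dot W$ is
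$$
-\tfrac b4(y^2-1)x^2-y^2-\tfrac b2(\chi y^2-1)y^2+\tfrac b4(\chi-1)y^4 .
$$
Its average divided by $W$ is $\mu-\frac b2W-\frac{3b}8\chi W$. The average of $g-2(G_{ii}-\rho)$ is $\frac b2(\chi-1)W-b(w_i-W)$. The sum is $\mu+\frac b8\chi W-bw_i$. This is (7) with $\pi_i=p_ie_{(i)}^2$.

*Tangential velocity.* The last line of (5) is at most quadratic in $y$, so regularity suffices to average it. By (4) and $K^{-1}Ju=\sum_ky_ko_k/\omega_k$,
$$
\dot V\simeq-V-Q\overline GV+\ell\sum_kW_k\,Q\Pi^{-1}\nabla\log\omega_k+O(\ell q).
$$
Here $\overline G=-\gamma I+O(\Delta+q)$ and $W_k=w^*+O(\Delta)$. Also $\Pi=\Pi^*+O(\Delta)$, by (6) in the coordinatewise version. This proves (8). ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 1

Let $\mathcal N$ be a compact neighborhood of the closure of the orbit $\bar\theta$, consisting of regular points. Put $w_+=\max_jw_j$, $w_-=\min_jw_j$ and $\Lambda=\log(w_+/w_-)$. By Assumption 1, $\Lambda(0)\le\Lambda_0$ for a constant $\Lambda_0$ independent of $\ell,v_0,\delta$.

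Let $t_*$ be the first time at which one of the conditions
$$
\theta\in\mathcal N,\qquad\Lambda\le\Lambda_0+1,\qquad w_+\le4,\qquad q\le W \tag{10}
$$
fails. Before $t_*$, these conditions, (3) and (6) imply (H) and $h\asymp w_+$. Lemma 2 gives $\|V\|\le C\ell$, so $q\le C\ell\|V\|\le C\ell\sqrt h$. All estimates below are made before $t_*$. We will show that (10) cannot fail by time $t_0+T/\ell^2$.

**Step 1: the oscillation grows.** In Steps 1 and 2 we replace each $\log w_j$ by its corrected variable. By (7),
$$
\frac d{dt}\log w_j=\mu-A_0\sum_l\pi_lw_l-A_1w_j+\xi_j,\qquad|\xi|:=\max_j|\xi_j|\le C\big(\ell\sqrt{w_+}+\eta_0e^{-ct}\big). \tag{11}
$$
Consequently, almost everywhere,
$$
\dot\Lambda\le-A_1(w_+-w_-)+2|\xi|,\qquad\frac d{dt}\log w_+\le\mu-\frac b8w_++|\xi| . \tag{12}
$$
For small $c_0$, the second inequality keeps $w_+\le3$.

Fix $w_\flat=\mu/(4|A_0|+4A_1)$. While $w_+\le w_\flat$, every $\log w_j$ increases at rate at least $\mu/2$. Let $t_0$ be the time at which $w_+$ reaches $w_\flat$, stopped at $t_*$. Then $t_0\le C\log(1/h(0))$ and $\int_0^{t_0}\sqrt h\,dt\le C$. Hence, up to time $t_0$, the parameters move by at most $C\ell$, and $\Lambda$ increases by at most $C(\ell+\eta_0)$.

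**Step 2: the channels equalize.** After $t_0$ we have $w_\flat\le w_+\le3$. Equations (11) and (12) give
$$
\dot\Lambda\le-c\Lambda+2|\xi|,\qquad\frac d{dt}\log w_+=(A_0+A_1)(w^*-w_+)+O(\Lambda+|\xi|).
$$
Thus $\Lambda\le\Lambda_0+\frac12$, and
$$
\Delta(t)\le Ce^{-c(t-t_0)}+C\int_{t_0}^te^{-c(t-t')}|\xi(t')|\,dt'\le C\big(e^{-c(t-t_0)}+\ell\big). \tag{13}
$$
Undoing the correction changes these bounds by $O(\eta_0e^{-ct})$.

Steps 1 and 2 also show that $h(t')\le Ch(t)$ for $t'\le t$. Lemma 2 then gives $q\le C\ell^2h^2\le W/2$. So the last three conditions of (10) hold with a margin.

**Step 3: the parameters drift.** From $\dot\theta=-\ell u$, $u\simeq V$ and (8),
$$
\frac1\ell\,\frac d{dt}\Big(\theta-\frac{\ell V}{1-\gamma}\Big)\simeq-\ell\kappa F(\theta)+O\big(\ell(\Delta+q)\big).
$$
Correct the variable in parentheses, which changes it by $O(\ell\eta_0e^{-ct})$. Let $\vartheta$ be the nearest-point projection of the result onto $\Gamma$. Since $\operatorname{dist}(\theta,\Gamma)\le C\sqrt f\le C\ell\eta$, we obtain
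$$
\begin{aligned}
\|\vartheta-\theta\|&\le C\ell\big(\|V\|+\eta_0e^{-ct}\big),\\
\ell^{-2}\dot\vartheta&=-\kappa F(\vartheta)+O\big(\Delta+\ell\|V\|+\eta_0e^{-ct}\big).
\end{aligned}\tag{14}
$$

In the time $\tau=\ell^2(t-t_0)$, this is the equation of $\bar\theta$ with an error $O(\ell+e^{-c\tau/\ell^2})$, by (13). The initial values differ by $O(\ell)$. Gronwall's inequality gives $\|\vartheta-\bar\theta\|\le C\ell$ on any fixed finite interval.

If $T=\infty$, the equilibrium $\theta^*$ of $-\kappa F$ on $\Gamma$ is exponentially stable. In local coordinates, the flow therefore contracts a quadratic norm near $\theta^*$. We use Gronwall's inequality until $\bar\theta$ is well inside this neighborhood, and the contraction afterwards. The bound $C\ell$ then holds for all $\tau$.

So $\theta$ remains in the interior of $\mathcal N$, and (10) cannot fail. This proves (i). Part (ii) follows from Lemma 1, because $f\le E=\ell\sigma h$ and $E(0)=f(\theta(0))$.

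**Step 4: exact convergence.** Suppose that $\theta^*$ is nonresonant. By (i), $\theta$ eventually remains in a fixed nonresonant neighborhood of $\theta^*$. Setting $V=0$ changes $\mathcal G_j$ by $O(\|V\|)$. What remains contains only the harmonics $\pm\phi_k$ and $\pm\phi_i\pm\phi_j\pm\phi_k$, which Lemma 3 now removes. Hence, at late times and with new corrected variables, (11) holds with $|\xi|\le C(\ell\|V\|+\eta_0e^{-ct})$.

Let $\Delta_\infty$, $V_\infty$ and $d_\infty$ be the upper limits of $\Delta$, $\|V\|$ and $\|\theta-\theta^*\|$. We obtain three inequalities:

- Step 2 gives $\Delta_\infty\le C\ell V_\infty$.
- Equation (8), with $F(\theta^*)=0$, gives $V_\infty\le C\ell(d_\infty+\Delta_\infty+\ell V_\infty)$.
- Equation (14), with the contraction near $\theta^*$, gives $d_\infty\le C(\Delta_\infty+\ell V_\infty)$.

Together they imply $V_\infty\le C\ell^2V_\infty$. For small $\ell$, all three limits therefore vanish.

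Thus $\theta\to\theta^*$ and $W\to nw^*$. Since $\rho\simeq\frac b2(q+W-1)\to-\gamma$, we get $t^{-1}\log\sigma\to-\gamma$. Finally $f=\frac12\ell\sigma\|x\|^2$, where $\|x\|^2$ is bounded and $\|x\|^2\simeq W$. This proves (iii). ∎

### B.2 Proof of Theorem 2

We work until $\theta$ leaves a fixed small ball of regular points around $\theta^\circ$. The length bounds below show that it never does, if $c_0$ is small. In this ball $\|\nabla f\|^2\asymp f$.

**Adam.** Put $S(t)=\int_0^te^{-b(t-t')}f(\theta(t'))\,dt'$. By regularity, every entry of $v$ is comparable to $v_0e^{-bt}+S(t)$. Hence $\Pi\succeq cI$ and $\sigma^2\ge cS$. Lemma 1 gives $f\le C\delta^2$, so $\eta^2\le C(\sqrt{v_0}+\delta)/\ell\le Cc_0$.

Let $P=\ell\sigma\|u\|_\Pi^2$ and $Z=m\cdot\nabla f$. Then $E=f+P/2$, $|Z|\le C\eta E$, and
$$
\dot Z=\|\nabla f\|^2-Z-\ell\,(Jm)\cdot(Ju)+O(\delta P).
$$
In the shared version, $(Jm)\cdot(Ju)=\sigma\sum_k\omega_k^2y_k^2$. In the coordinatewise version it equals $\sigma(\|\nabla r\|^2y^2+\omega y\,\nabla r^\top\Pi V)$. In both cases, for small $c_0$,
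$$
cf-CP\le\dot Z\le Cf-cP+C\ell\sigma q . \tag{15}
$$

For a small constant $a>0$, Lemma 1 and the lower bound in (15) give $\frac d{dt}(E-aZ)\le-cE$. Since $E-aZ\asymp E$, both $E$ and $S$ are at most $C\delta^2e^{-ct}$.

Next choose a large constant $a'$, and then $c_0$ so small that $|a'Z|\le E/2$. By the upper bound in (15), $\hat E=E+a'Z$ satisfies
$$
\frac{d\hat E}{dt}+b\hat E\le Cf+C\ell\sigma q .
$$
Integrate and divide by $\ell\sigma(t)$. Using $\rho\ge-b/2$ and $S/\sigma\le C\sqrt S$, we get
$$
h(t)\le C\Big(h(0)+\frac\delta\ell\Big)e^{-ct}+C\int_0^te^{-b(t-t')/2}q(t')\,dt' .
$$
Decrease $c$ so that $c<\min\{1-b/2,\,b/2\}$, and put $M(t)=\sup_{t'\le t}e^{ct'}h(t')$. Lemma 2 yields
$$
M\le C\big(h(0)+\delta/\ell+\ell^2M^2\big).
$$
Since $\ell^2(h(0)+\delta/\ell)$ is small, continuity gives $M\le C(h(0)+\delta/\ell)$ at all times. The length bound follows from $\|\dot\theta\|\le C\ell\sqrt h$. The limit lies in $\Gamma$ because $E\to0$.

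**AdaMomentum with $b<4/3$.** Here $\mu<0$. We also stop if $h\le1$ or $\Pi\succeq\Pi(0)/2$ fails. Since $\|u\|_\Pi^2\ge h-\frac12(\|x\|^2-\|y\|^2)$, equation (3) gives
$$
\dot h\le\mu h+\tfrac12(1-\tfrac b4)\big(\|x\|^2-\|y\|^2\big).
$$
Now let $Z=\eta\sum_kx_ky_k/\omega_k$. By (5), $Z=O(\eta h)$ and $\dot Z=\|x\|^2-\|y\|^2+O(\eta h)$. By Lemma 1, $\eta\le C\eta_0$. So for small $c_0$, the quantity $h-\frac12(1-\frac b4)Z$ is comparable to $h$ and decays at rate at least $|\mu|/2$.

Therefore $h(t)\le Ch(0)e^{\mu t/2}$. Since $\dot\Pi=O(h)$, neither extra stopping condition is reached. The path length is at most $C\ell\sqrt{h(0)}$, and $f\to0$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 3

Constants may now depend on $\ell$. Define the free energy
$$
\mathcal L=\log h-\frac1n\sum_k\log\frac{W_k}{\omega_k}=\frac1n\log R(\theta)+\log\frac h{(W_1\cdots W_n)^{1/n}} .
$$
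The last term is nonnegative. By Assumption 1, $\mathcal L(0)\le\mathcal L_0$, where $\mathcal L_0$ does not depend on $v_0$ or $\delta$.

Let $\mathcal N$ be a small compact neighborhood of the sublevel set $\{\frac1n\log R\le\mathcal L_0+2\}$ in the given component of $\Gamma$. Choose it to consist of regular nonresonant points and to meet no other component. We work while $\theta\in\mathcal N$, $\mathcal L\le\mathcal L_0+1$ and $h\le2$. Then $\prod_k(W_k/h)\ge c$, and each factor is at most 1, so (H) holds.

**The geometric terms cancel.** By nonresonance we may average the last term of (9). The average of $x_kX_k$ is zero. We have $D\nu_k[u]=DJ[u]^\top o_k+J^\top Do_k[u]$. Using $JV=0$, $Je_k=\omega_ko_k$, $o_k^\top Do_k=0$ and (4), we find
$$
e_k^\top D\nu_k[V]=V^\top D\nu_k[e_k]=V\cdot\nabla\omega_k .
$$
Thus $\overline{y_kY_k}=-W_k\,V\cdot\nabla\log\omega_k$. By (5), also $\frac d{dt}\log\omega_k\simeq-\ell V\cdot\nabla\log\omega_k$. With $\Theta=q+W=h+q/2$, it follows that
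$$
\frac d{dt}\log\frac{W_k}{\omega_k}\simeq\mu-\frac{3b}4\Theta-\frac b8W_k .
$$

**The free energy decreases.** Since $\overline{\|u\|^4}=\Theta^2+\frac12\sum_kW_k^2$, equation (3) gives
$$
\frac d{dt}\log h\simeq-\frac b2(\Theta-1)-\frac\Theta h\Big(1-\frac b4+\frac b4\Theta\Big)-\frac b{8h}\sum_kW_k^2 . \tag{16}
$$
Subtracting,
$$
\dot{\mathcal L}\simeq-\frac q{2h}\Big(1-\frac b4+\frac b4\Theta-\frac b{8n}W\Big)-\frac b{8h}\sum_k\Big(W_k-\frac Wn\Big)^2 . \tag{17}
$$
The first bracket is at least $1-b/4>0$. Hence $\mathcal L\le\mathcal L_0+C\eta_0$.

The right side of (16) is at most $\mu-\frac{3b}4h$, which is negative for $h\ge1$. So $h\le e^{C\eta_0}<2$. Finally, $f\le C\delta^2$ and $\frac1n\log R(\theta)\le\mathcal L_0+1$ keep $\theta$ in the interior of $\mathcal N$. For small $c_0$, all these bounds therefore hold forever.

**The limit.** The function $\mathcal L$ is bounded below. By (17), both $q/h$ and $h^{-1}\sum_k(W_k-W/n)^2$ are integrable on $[0,\infty)$. They have bounded derivatives, so they tend to zero. Now (16) becomes
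$$
\frac d{dt}\log h\simeq\mu-\Big(\frac{3b}4+\frac b{8n}\Big)h+o(1).
$$
Since $\mu>0$, this gives $h\to nw^*$. Hence $V\to0$ and $\Delta\to0$.

Integrating (8) over $[t,t+1]$ shows that $\int_t^{t+1}F(\theta)\to0$. Because $u\simeq V$, the diameter of $\theta([t,t+1])$ also tends to zero. Thus $F(\theta(t))\to0$. The rate of the loss follows as in Step 4 above. So every limit point lies in $\Gamma$ and is critical for $R|_\Gamma$. ∎

### C.2 Proof of Corollary 1

By Theorem 1(iii), there is a time $t_1$ with $\|\theta(t_1)-\theta^*\|<\zeta/2$ for the AdaMomentum flow. On $[0,t_1]$, both flows remain in a compact subset of $\{v>0\}$, where (2) is smooth. Near that set, (1) is a one-step scheme for (2) with time step $\alpha/\ell$ and local error $O(\alpha^2+\epsilon)=o(\alpha)$. By the discrete Gronwall inequality, both sequences of iterates converge to their flows uniformly on $[0,t_1]$. Take $C_\zeta=\ell t_1$. ∎
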